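# A GAP CRITERION FOR IDENTIFICATION BY JOINTLY BOUNDED ORTHOGONAL SERIES

Claude

*Autonomous unpublished manuscript*

A memoryless plant is identified by expanding its regression, multiplied by a power $f^\theta$ of the known input density, in a jointly bounded orthonormal system. For positive densities with respect to a nonatomic measure, we determine when the system can be chosen so that the square quality index converges to its minimum for every square integrable output and every number of terms $N(n)\to\infty$, $N(n)=o(n)$. For $\theta\ne1/2$ this is possible exactly when a gap index $\gamma(f)$ is finite. On a space of finite measure, this means that the gaps in the essential range of $\log f$ have bounded length. The result rests on an exact formula: the infimum of the basis constants of jointly bounded complete orthonormal systems in $L_2(w)$ is $\cosh(\gamma(w)/2)$. In $L_p(w)$ with $1<p<\infty$, $p\neq2$, such a basis exists for every weight.

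## 1. Introduction

Greblicki [3] proposed three models of a memoryless plant with regression $\Phi_0$ and known input density $f$. They come from expanding $\Phi_0$, $\Phi_0f^{1/2}$ and $\Phi_0f$ in a jointly bounded orthonormal system. He proves convergence of the quality index only for the second model, and only for $f$ bounded away from zero. The errors of the other two are measured with the weights $1$ and $f^2$, whereas the quality index has the weight $f$. We ask for which densities a jointly bounded system can make all three models asymptotically optimal for the quality index itself.

Later statistical work treats pointwise convergence, see Greblicki and Pawlak [4], or obtains universal consistency with other estimates, such as truncated least squares, see [5]. In weighted spaces one usually fixes the system and seeks the weights, see Hunt, Muckenhoupt and Wheeden [6] and Kazarian [7], or constructs the weight together with the system, see Freeman, Liehr and Taylor [2]. Here the weight is prescribed and the system is free.

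The closest result is due to Olevskii [9], see also [1]. He characterized the bounded operators of a Hilbert space that send some orthonormal basis to a quasinormalized conditional basis. His condition excludes long gaps of the spectrum on a logarithmic scale. For a bounded weight on a space of finite measure it already gives the qualitative necessity of our condition. Our construction iterates his Haar-type matrices [8], [9], which were used to produce jointly bounded systems by Ovsepian and Pełczyński [10].

We obtain a criterion for jointly bounded systems and arbitrary weights, together with the exact constant. On spaces of infinite measure the criterion is not a spectral one. We also show that the obstruction disappears in $L_p$ for $1<p<\infty$, $p\ne2$, and that a single system serves large families of densities.

## 2. Statement of the problem

Let $\mu$ be a nonatomic $\sigma$-finite Borel measure on a Borel set $\mathcal X\subset\mathbb R^k$. Integrals are taken with respect to $\mu$, null sets are ignored, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ refer to the real space $L_2=L_2(\mu)$. A *plant* is a random pair $(X,Y)$ with $EY^2<\infty$, whose input $X$ has a known density $f>0$ on $\mathcal X$. With $\Phi_0(x)=E\{Y\mid X=x\}$, the quality index of a model $\Phi$ is
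$$R(\Phi)=E(Y-\Phi(X))^2=R(\Phi_0)+\int(\Phi-\Phi_0)^2f .$$

A *system* is a complete orthonormal sequence $\varphi_1,\varphi_2,\dots$ in $L_2$. It is *bounded* if $|\varphi_i(x)|\le c$ for all $i$ and $x$. From independent observations $(X_j,Y_j)$ of the plant, and for real $\theta$, we form
$$\hat\Phi_n^\theta=f^{-\theta}\sum_{i=1}^{N(n)}\hat a_{in}\varphi_i,\qquad \hat a_{in}=n^{-1}\sum_{j=1}^nY_jf^{\theta-1}(X_j)\varphi_i(X_j),\tag{1}$$
where
$$N(n)\to\infty,\qquad N(n)/n\to0.\tag{2}$$
The models of [3] correspond to $\theta=0,\frac12,1$.

A system is *suitable* for $(f,\theta)$ if $R(\hat\Phi_n^\theta)\to R(\Phi_0)$, in the mean and almost surely, for every plant with input density $f$ and every sequence (2). It *fails* for $(f,\theta)$ if $R(\hat\Phi_n^\theta)\to\infty$ almost surely for some noise-free plant $Y=\Phi_0(X)$ with this input density and some sequence (2).

A *weight* is a measurable function $w:\mathcal X\to(0,\infty)$. Let $\nu$ be the image of $\mu$ under $\log w$. The support of $\nu$ is the essential range of $\log w$, and the bounded components of its complement are called *gaps*. Cutting the support at all gaps of length at least $t>0$ divides it into *$t$-clusters*. For a cluster $\Gamma$ put
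$$m(\Gamma)=\sup_s\nu(\Gamma\cap[s,s+1])>0 .$$
The *gap index* is
$$\gamma(w)=\inf\{t>0:\ m(\Gamma)\text{ is bounded away from zero over all $t$-clusters }\Gamma\},\tag{3}$$
with $\inf\emptyset=\infty$.

Clusters grow with $t$, so every $t>\gamma(w)$ belongs to the set in (3). Rescaling changes $m$ by a bounded factor, so $\gamma(w^a)=|a|\gamma(w)$ for $a\neq0$. If $\mu$ is finite, the condition in (3) says that there are finitely many $t$-clusters. In that case $\gamma(w)$ is the upper limit of the lengths of the gaps, and it is zero if there are finitely many gaps.

## 3. Bounded systems in weighted spaces

Write $\langle g,h\rangle_w=\int ghw$, $\|g\|_w^2=\int g^2w$, and
$$S_Ng=\sum_{i\le N}\langle g,\varphi_i\rangle\varphi_i,\qquad K_N(x,x')=\sum_{i\le N}\varphi_i(x)\varphi_i(x').$$
A system *expands* $L_p(w)$ if its functions belong to $L_p(w)$, the functionals $g\mapsto\int g\varphi_i$ are continuous there, and $S_Ng\to g$ for every $g\in L_p(w)$. For an operator $T$ on $L_2$ let
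$$\|T\|_w=\sup\{\|Tg\|_w:\ g\in L_2,\ \|g\|_w\le1\}.$$

By symmetry and duality,
$$\|S_N\|_w=\|S_N\|_{1/w},\qquad \|S_i-S_{i-1}\|_w=\|\varphi_i\|_w\|\varphi_i\|_{1/w}.\tag{4}$$
The operator $S_N$ maps every dense subspace of $L_2$ onto its range. Hence $\|S_N\|_w<\infty$ implies $\varphi_1,\dots,\varphi_N\in L_2(w)\cap L_2(1/w)$. In particular, $\sup_N\|S_N\|_w$ is finite whenever $\limsup_N\|S_N\|_w$ is.

Suppose that $\|S_N\|_w=\cosh\beta<\infty$, $\beta\ge0$. Decompose $L_2(w)$ into the range of $S_N$ and its orthogonal complement. Then $S_N=\begin{pmatrix}I&G\\0&0\end{pmatrix}$, where $G$ has norm $\sinh\beta$. It follows that
$$\|I-S_N\|_w=\cosh\beta,\qquad\|2S_N-I\|_w\le\left\|\begin{pmatrix}1&2\sinh\beta\\0&1\end{pmatrix}\right\|=e^\beta.\tag{5}$$

A *forest* is a countable partition of $\mathcal X$ into *cells* of finite positive measure, arranged as the vertices of rooted trees, in which all roots have measure at least some $\delta>0$. A weight is *$t$-flat* if it is constant on each cell and its logarithms on adjacent cells differ by at most $t$.

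**Lemma 1.** Let a forest, a weight $\eta$ constant on its cells, and an integer $b_0\ge1$ be given. There is a bounded system such that, for every $t\geq 0$ and every $t$-flat weight $w$:

(i) the system expands $L_2(w)$, and $\sup_N\|S_N\|_w\le(1+1/b_0)^2\cosh(t/2)$ if $t\le b_0$;

(ii) $\|K_N(x,\cdot)\|_w^2\le CN\eta(x)w(x)$, with $C$ independent of $N$ and $x$.

*Proof. Construction.* Each cell $Q$ is isomorphic, as a measure space, to an interval. It therefore carries a Walsh system, complete in $L_2(Q)$ and of modulus $\mu(Q)^{-1/2}$, which contains the Rademacher functions. Arrange the Walsh functions of all cells in one sequence, keeping the Paley order within each cell. We proceed in stages $b=b_0,b_0+1,\dots$, each of which uses finitely many of these functions.

At stage $b$, let $e_0$ be the first unused function, and let $Q_0,\dots,Q_d$ be the path from its cell to the root. Choose a power of two $M\geq2$ such that
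$$M\ge\delta/\mu(Q_l)\quad(0\le l\le d),\qquad(d+1)^2e^{bd}M^{-1/2}\le1/b.\tag{6}$$
Consider the orthogonal $M\times M$ matrix whose columns are the discrete Haar vectors. Its first column is constant. In each row the moduli of the remaining entries add up to less than $\sum_{s\ge1}2^{-s/2}<3$.

Generation $0$ consists of $e_0$. For $l=1,\dots,d$ and each vector $e$ of generation $l-1$, apply the matrix to $e$ and $M-1$ unused Rademacher functions of $Q_l$. This gives $M$ *children*
$$M^{-1/2}e+u_j,\qquad u_j\text{ supported in }Q_l,\qquad|u_j|\le3\mu(Q_l)^{-1/2}.$$
All these children form generation $l$. Generation $d$, in lexicographic order, is the $b$th *block*. It is an orthonormal basis of the span of the Walsh functions used to make it. On $Q_l$ its members are bounded by $3M^{-(d-l)/2}\mu(Q_l)^{-1/2}\le3\delta^{-1/2}$.

Let $F_b$ be the sum of the squares of the members of all blocks made so far. It is bounded and vanishes outside finitely many cells, so there is an integer $J_b$ with
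$$e^{bd}F_b\le J_b\eta.\tag{7}$$
Append to the system $J_b$ unused Rademacher functions of a fixed root $Q^*$, which we call *padding*, and then the block. Every Walsh function is eventually used. We obtain a bounded system whose linear span is that of all the Walsh functions.

*Partial sums.* If $\varphi_{N+1}$ is a padding function, $S_N$ is the projection $\Pi_0$ onto a set of Walsh functions. Otherwise $\varphi_{N+1}=e_d$ lies in a block and has ancestors $e_0,\dots,e_{d-1}$. Then $S_N=\Pi_0+P$, where $P$ projects onto the earlier members of this block.

The last-generation descendants of a vector span that vector together with the Rademacher functions used below it. Hence the range of $P$ is the orthogonal sum of a span of Rademacher functions and, for $l=1,\dots,d$, the span of the $r_l$ elder siblings of $e_l$. A combination of these siblings whose coefficients add up to zero is supported in $Q_l$. The one remaining direction is their normalized sum
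$$z_l=(r_l/M)^{1/2}e_{l-1}+(\text{a function supported in }Q_l),$$
which we omit if $r_l=0$. Thus
$$S_N=\Pi_0+\Pi_1+Z,\qquad Zg=\sum_l\langle g,z_l\rangle z_l,\tag{8}$$
where the three projections are mutually orthogonal, and the range of $\Pi_1$ is spanned by functions each supported in one cell. Moreover,
$$z_l=0\ \text{ outside }Q_0\cup\dots\cup Q_l,\qquad\|1_{Q_0\cup\dots\cup Q_{l-2}}\,z_l\|\le M^{-1/2}.\tag{9}$$

*Proof of (i).* The projection $\Pi_0+\Pi_1$ commutes with multiplication by $w$, so it is orthogonal in $L_2(w)$ too. Therefore $\|S_N\|_w\le\max(1,\|Z\|_w)$.

Let $b\ge t$, let $w_l$ be the value of $w$ on $Q_l$, and put $\rho=\max w_l/\min w_l\le e^{bd}$. For $l<l'$ we have $\langle z_l,z_{l'}\rangle_w=\int z_lz_{l'}(w-w_l)$, and this integrand vanishes outside $Q_0\cup\dots\cup Q_{l-1}$. By (9),
$$|\langle z_l,z_{l'}\rangle_w|\le\rho M^{-1/2}\|z_l\|_w\|z_{l'}\|_w .$$
The same holds for $1/w$. By (6), the Gram matrix of the normalized $z_l$ has norm at most $1+1/b$ in each of the two spaces. Consequently
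$$\|Zg\|_w^2\le(1+1/b)\sum_l\langle g,z_l\rangle^2\|z_l\|_w^2\le(1+1/b)^2\max_l\big(\|z_l\|_w^2\|z_l\|_{1/w}^2\big)\|g\|_w^2 .$$

Fix $l$ and put $p_j=\int_{Q_j}z_l^2$. Then
$$\|z_l\|_w^2\|z_l\|_{1/w}^2=\sum_{j,j'}p_jp_{j'}\cosh\log(w_j/w_{j'}).$$
The terms with $j,j'\in\{l-1,l\}$ contribute at most $1+\frac12(\cosh t-1)=\cosh^2(t/2)$. By (9), the others contribute at most $2\rho/M\le2/b$. Hence $\|S_N\|_w\le(1+1/b)^2\cosh(t/2)$.

The stages with $b<t$ involve finitely many $N$, and for each of them $\|S_N\|_w<\infty$. The Walsh functions span a dense subspace of $L_2(w)$, so (i) follows.

*Proof of (ii).* Write $K_N=K'+K''$, where $K'$ collects the padding. Then
$$\|K'(x,\cdot)\|_w^2\le1_{Q^*}(x)w(x)N/\mu(Q^*),$$
which has the required form.

If $K''\neq0$, let $b$ be the last stage whose block has been started, so that $N\ge J_b$. A completed block contributes to $K''(x,\cdot)$ only on the cell of $x$. An unfinished block contributes only on its path, and only if $x$ lies on that path. Since $\|K''(x,\cdot)\|^2\le F_b(x)$, (7) gives
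$$\|K''(x,\cdot)\|_w^2\le e^{td}w(x)F_b(x)\le e^{(t-b)d}N\eta(x)w(x).$$
The factor $e^{(t-b)d}$ exceeds $1$ at finitely many stages only. The lemma is proved.

**Theorem 1.** For every weight $w$,
$$\inf\ \sup_N\|S_N\|_w=\inf\ \limsup_{N\to\infty}\|S_N\|_w=\cosh\frac{\gamma(w)}2,\tag{10}$$
where the infima are over all bounded systems. Some bounded system expands $L_2(w)$ if and only if $\gamma(w)<\infty$.

*Proof. Upper bound.* Let $t>\gamma(w)$ and $0<\varepsilon<1$, and let $m_0>0$ be a lower bound for $m(\Gamma)$ over the $t$-clusters. As cells of level $j$ take the non-null sets
$$\{x:\log w(x)\in\Gamma\cap[j\varepsilon,(j+1)\varepsilon)\},$$
cutting those of infinite measure into pieces of measure one. Each cluster has a cell of measure at least $\min(1,\varepsilon m_0/3)$, which we take as a root.

Join two cells of one cluster if their levels satisfy $|j-j'|\varepsilon\le t+\varepsilon$. This graph is connected, because the gaps inside a cluster are shorter than $t$. Taking spanning trees, and putting $\tilde w=e^{j\varepsilon}$ on level $j$, we obtain
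$$\text{a forest and a $(t+\varepsilon)$-flat weight $\tilde w$ with }\tilde w\le w\le e^\varepsilon\tilde w.\tag{11}$$
For $b_0\ge t+\varepsilon$, the system of Lemma 1 expands $L_2(w)$, and
$$\sup_N\|S_N\|_w\le e^{\varepsilon/2}(1+1/b_0)^2\cosh((t+\varepsilon)/2).$$
This can be made arbitrarily close to $\cosh(\gamma(w)/2)$.

*Lower bound.* Let $|\varphi_i|\le c$. We may assume that $B=\sup_N\|S_N\|_w<\infty$ and $\gamma(w)>0$. Fix $0<t<\gamma(w)$. There are $t$-clusters with arbitrarily small $m(\Gamma)$. At most two clusters are unbounded, so we may take $\Gamma$ bounded, with convex hull $[s-a,s+a]$. For $\Omega=\{\log w\in\Gamma\}$,
$$|\log w-s|\le a\ \text{ on }\Omega,\qquad|\log w-s|\ge a+t\ \text{ outside }\Omega.\tag{12}$$

By (4) there are numbers $s_i$ with $e^{-s_i}\|\varphi_i\|_w^2=e^{s_i}\|\varphi_i\|_{1/w}^2\le2B$. Hence the integral of $\varphi_i^2$ over $\{|\log w-s_i|>r\}$ is at most $4Be^{-r}$. For every integer $r\ge1$ we get
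$$\sigma:=\sup_i\int_\Omega\varphi_i^2\le2rc^2m(\Gamma)+4Be^{-r}.$$
Thus the choice of $\Gamma$ makes $\sigma$ as small as we wish.

The numbers $\lambda_N=\|1_\Omega S_N1_\Omega\|$ increase from $0$ to $1$ in steps of at most $\sigma$. So $|\lambda_N-\frac12|\le\sigma/2$ for some $N$, and this $N$ is at least $(1-\sigma)/(2\sigma)$. Put $U=2S_N-I$ and $T=1_{\mathcal X\setminus\Omega}U1_\Omega$. A unit eigenvector $u$ of $1_\Omega S_N1_\Omega$ for the eigenvalue $\lambda_N$ satisfies $\|Tu\|^2=4\lambda_N(1-\lambda_N)$. Therefore
$$\|T\|^2\ge1-\sigma^2.\tag{13}$$

Let $\|S_N\|_w=\cosh\beta$ and $w_\varepsilon=\varepsilon+w/(1+\varepsilon w)$. For $g\in L_2$,
$$\|g\|_{w_\varepsilon}^2=\varepsilon\|g\|^2+\min\{\|g_1\|_w^2+\varepsilon^{-1}\|g_2\|^2:\ g_1,g_2\in L_2,\ g_1+g_2=g\}.$$
The operator $U$ is a symmetric isometry of $L_2$. So this formula and (5) give $Uw_\varepsilon U\le e^{2\beta}w_\varepsilon$, an inequality between bounded, invertible, positive operators.

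The logarithm is operator monotone. Hence $L=\log w_\varepsilon-s$ satisfies $ULU\le L+2\beta$. Conjugation by $U$ gives $L\le ULU+2\beta$, and so $\|LU-UL\|\le2\beta$. Since $L$ commutes with $1_\Omega$, also $\|LT-TL\|\le2\beta$. For $g$ supported in $\Omega$ we thus have
$$\|LTg\|\le2\beta\|g\|+\|T\|\,\|Lg\|.$$

Let $\varepsilon\to0$. By Fatou's lemma and (12), $(a+t)\|T\|\le2\beta+a\|T\|$. With (13) this gives $2\beta\ge t(1-\sigma^2)^{1/2}$. As $\sigma\to0$ the index $N$ tends to infinity, so $\limsup_N\|S_N\|_w\ge\cosh(t/2)$. Letting $t\uparrow\gamma(w)$ proves (10). The last assertion follows from the construction and the Banach–Steinhaus theorem.

The obstruction found in Theorem 1 is peculiar to the square norm.

**Theorem 2.** If $1<p<\infty$ and $p\ne2$, then for every weight $w$ some bounded system expands $L_p(w)$.

*Proof.* Divide $\mathcal X$ into sets $A_0,A_1,\dots$ of finite positive measure, on each of which $w$ varies by a factor of at most $2$. We may then assume that $w$ is constant on each of them. Divide $A_s$ into cells $Q_{s,j}$ of measure $2^{-j}\mu(A_s)$, $j\ge1$, and put
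$$\omega(Q)=(w|_Q)^{1/p}\mu(Q)^{1/p-1/2}.$$
For each $s$, the numbers $\log_2\omega(Q_{s,j})$ form an arithmetic progression with difference $1/2-1/p\neq0$. So for $s\ge1$ there are $j,j'$ with $\frac12\le\omega(Q_{s,j})/\omega(Q_{0,j'})\le2$. Join one such pair for each $s\geq1$, and join every $Q_{s,j}$ to $Q_{s,j+1}$. We obtain a tree in which $\omega$ changes by a factor of at most $2$ along each edge. Root it anywhere and perform the construction of Lemma 1.

It suffices to bound $S_N=\Pi_0+P$ uniformly in $L_p(w)$. On each cell, $\Pi_0$ is a Walsh–Paley partial sum plus a projection onto some further Rademacher functions. The former operators are uniformly bounded in $L_p$ by Paley's theorem [11], and the latter by Khintchine's inequality.

Let $\pi_l$ project onto the Walsh functions of $Q_l$ used in the current block. These are a single function if $l=0$, and Rademacher functions otherwise. Khintchine's inequality, for $p$ and for the conjugate exponent, gives
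$$\|\pi_lg\|_{L_p(w)}\le C_p\,\omega(Q_l)\|\pi_lg\|,\qquad\omega(Q_l)\|\pi_lg\|\le C_p\|1_{Q_l}g\|_{L_p(w)}.$$
Since $P=\sum_{l,j}\pi_lP\pi_j$, the norm of $P$ in $L_p(w)$ is at most $C_p^2$ times the $\ell_p$ operator norm of the matrix with entries $\|\pi_lP\pi_j\|\,\omega(Q_l)/\omega(Q_j)$.

Always $\|\pi_lP\pi_j\|\le1$. If $|l-j|\ge2$, then $\|\pi_lP\pi_j\|\le dM^{-1/2}$ by (8) and (9). By (6), all row and column sums of the matrix are at most $5+d^22^dM^{-1/2}\le6$. Schur's test completes the proof.

## 4. Identification procedures

In this section $w=f^{1-2\theta}$, $g=f^\theta\Phi_0$ and $\hat g_n=f^\theta\hat\Phi_n^\theta$. Then $\|g\|_w^2\le EY^2$ and
$$R(\hat\Phi_n^\theta)-R(\Phi_0)=\|\hat g_n-g\|_w^2 .$$

**Lemma 2.** If a system expands $L_2(w)$ and $\|K_N(x,\cdot)\|_w^2\le ANf(x)w(x)$ for all $N$ and $x$, then it is suitable for $(f,\theta)$. Moreover, with $N=N(n)$,
$$E\|\hat g_n-g\|_w^2\le\|g-S_Ng\|_w^2+A\,EY^2\,N/n.\tag{14}$$

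*Proof.* Put $B=\sup_N\|S_N\|_w$ and $q_N(x)=f^{\theta-1}(x)K_N(x,\cdot)$. Then $\|q_N(x)\|_w^2\le AN$ and $\hat g_n=n^{-1}\sum_jY_jq_{N(n)}(X_j)$. For a square integrable random variable $V$ we have $E\{Vq_N(X)\}=S_N(f^\theta E\{V\mid X=\cdot\})$. Taking $V=Y$ gives (14), and with it convergence in the mean.

The same identity gives the first of the inequalities
$$\|E\{Vq_N(X)\}\|_w^2\le B^2EV^2,\qquad E\langle q_N(X),h\rangle_w^2\le B^2\|h\|_w^2,\tag{15}$$
and the second is its dual.

Let $r$ run through the powers of two. Put
$$N^*=\max_{r/2<n\le r}N(n)=o(r),\qquad Y_j'=Y_j1\{Y_j^2\le r\},\qquad\zeta_j=Y_j'q_{N^*}(X_j),$$
and let $\xi_j=\zeta_j-E\zeta_j$, $W_n=\xi_1+\dots+\xi_n$. Since $\sum_rr\Pr\{Y^2>r\}<\infty$, almost surely $Y_j'=Y_j$ for all $j\le r$ once $r$ is large. Then, for $r/2<n\le r$,
$$\hat g_n-S_{N(n)}g=n^{-1}S_{N(n)}W_n-E\{(Y-Y')q_{N(n)}(X)\}.$$
The last term tends to zero by (15). It remains to show that $\max_{n\le r}\|W_n\|_w=o(r)$ almost surely.

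We have $rE\|\xi_1\|_w^2\le rAN^*EY^2=o(r^2)$. The sequence $D_n=\|W_n\|_w^2-nE\|\xi_1\|_w^2$ is a martingale, and
$$ED_r^2\le rE\|\xi_1\|_w^4+2r^2E\langle\xi_1,\xi_2\rangle_w^2 .$$
Here $E\|\xi_1\|_w^4\le16(AN^*)^2EY'^4$. Centring in either variable does not increase a second moment. So the inequality $2Y_1'^2Y_2'^2\le Y_1'^4+Y_2'^4$ and (15) give
$$E\langle\xi_1,\xi_2\rangle_w^2\le E\{Y_1'^4\langle q_{N^*}(X_1),q_{N^*}(X_2)\rangle_w^2\}\le B^2AN^*EY'^4 .$$
Hence $ED_r^2\le Cr^3EY'^4$. By Doob's inequality,
$$\sum_r\Pr\{\max_{n\le r}|D_n|>\varepsilon r^2\}\le C\varepsilon^{-2}\sum_rr^{-1}E\{Y^41\{Y^2\le r\}\}\le2C\varepsilon^{-2}EY^2 .$$
The Borel–Cantelli lemma completes the proof.

**Lemma 3.** A system with $\sup_N\|S_N\|_w=\infty$ fails for $(f,\theta)$.

*Proof.* Every $g\in L_2(w)$ defines a noise-free plant $Y=f^{-\theta}(X)g(X)$. Write $\hat g_{n,N}=\sum_{i\le N}\hat a_{in}\varphi_i$.

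Suppose first that every $\varphi_i$ belongs to $L_2(1/w)$. The sets $\{g:\|S_Ng\|_w\le j\text{ for all }N\ge j\}$ are closed, convex and symmetric in $L_2(w)$. None has an interior point, because $\limsup_N\|S_N\|_w=\infty$. By Baire's theorem, some $g$ has $\limsup_N\|S_Ng\|_w=\infty$. The strong law of large numbers and Fatou's lemma give $\liminf_n\|\hat g_{n,N}\|_w\ge\|S_Ng\|_w$ almost surely.

If some $\varphi_i\notin L_2(1/w)$, choose $g\in L_2(w)$ with $g\varphi_i\ge0$ and $\int g\varphi_i=\infty$. Then $\hat a_{in}\to\infty$ almost surely. Since $\|\cdot\|_{\min(w,1)}$ is a norm on the span of $\varphi_1,\dots,\varphi_N$, we get $\|\hat g_{n,N}\|_w\to\infty$ for every $N\ge i$.

In both cases there are $N_1<N_2<\dots$ with $\liminf_n\|\hat g_{n,N_j}\|_w>j$ almost surely. Choose increasing $n_j\ge jN_j$ such that
$$\Pr\{\|\hat g_{n,N_j}\|_w\le j\text{ for some }n\ge n_j\}\le2^{-j},$$
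and put $N(n)=N_j$ for $n_j\le n<n_{j+1}$. Then (2) holds and $\|\hat g_n\|_w\to\infty$ almost surely, as required.

We can now answer the question of the Introduction.

**Theorem 3.** If $\gamma(f)<\infty$, there is one bounded system which is suitable for $(f,\theta)$ for all real $\theta$. If $\gamma(f)=\infty$, every bounded system fails for $(f,\theta)$ for every $\theta\neq\frac12$. For $\theta=\frac12$ a suitable bounded system always exists.

*Proof.* If $\gamma(f)<\infty$, apply (11) to $f$, and take the system of Lemma 1 with $\eta=\tilde f$. Every power of $\tilde f$ is flat and is within a constant factor of the same power of $f$. So Lemma 2 applies for every $\theta$.

If $\gamma(f)=\infty$ and $\theta\ne\frac12$, then $\gamma(w)=\infty$, and we apply Theorem 1 and Lemma 3.

For $\theta=\frac12$ the weight $w=1$ is flat on every forest. Take a single tree whose cells are sets on which $f$ varies by a factor of at most $2$, choose $\eta\le f$, and apply Lemmas 1 and 2. This proves the theorem.

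Theorem 1 also gives the exact price of a jointly bounded system. Let $\Delta_N$ be the infimum of $R(\Phi)-R(\Phi_0)$ over all models $\Phi=f^{-\theta}\sum_{i\le N}a_i\varphi_i$.

**Corollary.** Let $\gamma(f)<\infty$ and $\kappa_0=\cosh^2((1-2\theta)\gamma(f)/2)$. For every $\kappa>\kappa_0$ there are a bounded system and a constant $A$ such that the model (1) with $N$ terms satisfies
$$ER(\hat\Phi_n^\theta)-R(\Phi_0)\le\kappa\Delta_N+A\,EY^2\,N/n\tag{16}$$
for all $N$, $n$ and all plants with input density $f$. For $0\le\kappa<\kappa_0$ this is impossible, even if only large $N$ are considered.

*Proof.* Take the system from the first part of the preceding proof, with $t$ close to $\gamma(f)$, $\varepsilon$ small and $b_0$ large. Then $\|S_N\|_w^2\le\kappa$ for all $N$. By (5), $\|g-S_Ng\|_w^2\le\kappa\Delta_N$, and (14) gives (16).

Conversely, apply (16) to the noise-free plant given by $g\in L_2\cap L_2(w)$, and let $n\to\infty$ with $N$ fixed. The strong law and Fatou's lemma give $\|g-S_Ng\|_w^2\le\kappa\|g\|_w^2$. By (5), $\|S_N\|_w^2\le\kappa$. Theorem 1 now yields $\kappa\ge\kappa_0$.

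The system need not be fitted to one density. Let $\mathcal X=\mathbb R^k$ with Lebesgue measure. For a positive continuous function $r$, let $\mathcal F_r$ be the class of positive densities with
$$\sup\{|\log f(x)-\log f(x')|:\ |x-x'|\le r(x)\}<\infty .$$

**Theorem 4.** For every such $r$, one bounded system is suitable for all $f\in\mathcal F_r$ and all real $\theta$. On the other hand, for each $\theta\ne\frac12$, every system on $\mathbb R^k$, bounded or not, fails for some positive continuous density.

*Proof.* Divide each unit lattice cube into congruent cubes whose diameter is at most the minimum of $r$ over the closed unit cube. Take these as cells, and choose a rooted spanning tree of the graph of touching cells. Apply Lemma 1 with $\eta=e^{-d^2}$ on cells at distance $d$ from the root.

For $f\in\mathcal F_r$, let $\tilde f$ equal on each cell the value of $f$ at its centre. Then $\tilde f$ is within a constant factor of $f$, and it is $t$-flat for some $t$. Since $e^{-d^2}\le e^{t^2/4}e^{-td}$, we have $\eta\le Cf$. Lemma 2 gives the first assertion.

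For the second, let $H$ be the completely metrizable space of continuous functions $h:\mathbb R^k\to[0,1]$ with locally uniform convergence, and put $v_h(x)=h(x)e^{-|x|^2}$. The positive $h$ form a dense $G_\delta$ set. The sets
$$H_j=\Big\{h:\ \int(S_Nu)^2v_h\le j\int u^2v_h\ \text{ for all }N\text{ and }u\in L_2\Big\}$$
are closed. Suppose that they cover all positive $h$. By Baire's theorem, some $H_j$ contains a positive $h_0$ together with every $h$ that agrees with $h_0$ on a certain closed ball $B_0$.

For a closed ball $B$ disjoint from $B_0$, choose such an $h$ vanishing exactly on $B$. It follows that every $S_N$ preserves the functions supported in $B$. Applying $S_i-S_{i-1}$ to $1_B\varphi_i$, we see that $\varphi_i$ either vanishes on $B$ or is supported in $B$. But by completeness some $\varphi_i$ is nonzero on each of two disjoint balls of this kind, which is a contradiction.

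So $\sup_N\|S_N\|_{v_h}=\infty$ for some positive $h$. Take $f$ proportional to $v_h^{1/|1-2\theta|}$ and apply (4) and Lemma 3. The theorem follows.

## 5. Examples

In this section $\mu$ is Lebesgue measure.

If $f$ is continuous and almost everywhere positive on a connected open set, then the essential range of $\log f$ is an interval and $\gamma(f)=0$. All three models can then be made asymptotically optimal, with $\kappa$ in (16) arbitrarily close to $1$, however fast $f$ vanishes or grows. By comparison, the trigonometric system expands $L_2(w)$ only under Muckenhoupt's condition $A_2$, see [6]. For $\theta=0$ and $\theta=1$ it already fails when $f$ is proportional to $|x|$ on $(-\pi,\pi)$.

On the real line the Hermite functions fail for $\theta=0$ and $\theta=1$, whatever the positive density $f$. In the usual numbering they satisfy
$$\varphi_i(x)=c_1i^{-1/4}\big(\cos(\sqrt{2i+1}\,x-i\pi/2)+o(1)\big)$$
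uniformly on bounded sets, and $\int|\varphi_i|\ge c_2i^{1/4}$, see [12], [13]. Hence $\|\varphi_i\|_f^2\ge c_fi^{-1/2}$ for large $i$. For any $a$ and large $i$, the Schwarz inequality gives
$$\|\varphi_i\|_{1/f}^2\ge \frac{c_2^2\,i^{1/2}}{2\Pr\{|X|>a\}}.$$
The product in (4) is therefore unbounded, and Lemma 3 applies.

The Hermite functions can be unsuitable for $\theta=\frac12$ too. If $f$ is proportional to $e^{-2x^2}$ and $\Phi_0(x)=e^{x^2/2}$, the estimate of the first coefficient has infinite variance. Thus the last example of [3], when used with this system, needs a further assumption.

In contrast, Theorem 4 with $r(x)=e^{-|x|}$ gives one bounded system that is suitable for all three models and all nondegenerate Gaussian, Laplace and Student inputs, as well as their finite mixtures.

Next, divide $[0,1]$ into intervals $I_1,I_2,\dots$. If $f$ is proportional to $\rho^{-j}$ on $I_j$, with $\rho>1$, then $\gamma(f)=\log\rho$. For the first and third models $\kappa_0$ is the Kantorovich constant $(1+\rho)^2/(4\rho)$, whatever the lengths of the intervals.

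If $f$ is proportional to $e^{-j^2}$ on $I_j$, then $\gamma(f)=\infty$, although every plant satisfies the assumptions of Theorem 3 of [3]. If $f$ is proportional to $e^{j^2}$ and the length of $I_j$ to $e^{-2j^2}$, then again $\gamma(f)=\infty$, and every plant satisfies the assumptions of Theorem 1 of [3]. In both cases, for every bounded system, there are a plant and a sequence (2) for which the corresponding model converges in the sense of [3] while its quality index tends to infinity almost surely.

Finally, let consecutive intervals $I_j$ fill $[0,\infty)$, and let $f$ be proportional to $e^{-j^2}$ on $I_j$. Then $\gamma(f)=0$ if the intervals have length $1$, and $\gamma(f)=\infty$ if they have length $1/j$. The two operators of multiplication by $f$ are unitarily equivalent up to a scalar factor, so no spectral condition distinguishes these cases.

## 6. Final remarks

As in [3], suitability refers to all sequences (2), and the necessity of the gap condition depends on this. At the ends of the blocks in Lemma 1, the operator $S_N$ has norm one for every weight constant on the cells. The obstruction lies in the intermediate partial sums: a jointly bounded system can enter a thin cluster only gradually, and halfway through it must couple that cluster with its complement.

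The systems of Lemma 1 settle the question of existence and the best constant. Their blocks are very long, and we claim no rate of decrease of $\Delta_N$ for smooth regressions. The bound $c$ may depend on the density and on how closely the constant in (10) is approached. Measures with atoms are not treated.
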